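\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{standingassumption}{Standing Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Rate of Proximal Newton Methods for Simple Bilevel Optimization over Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
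We consider the minimization of a strongly convex function over the solution set of a metrically subregular monotone inclusion $0\in T(x)+B(x)$, where $T$ is smooth and $B$ is an arbitrary maximal monotone operator. The model covers simple bilevel problems with side constraints and the selection of saddle points and equilibria. Here the lower-level solution set can have curvature that linearization at a solution does not see, and existing Newton analyses do not apply. We construct a globally convergent method whose error after $k$ proximal Newton subproblems is $O(\exp(-ck^2))$, provided that $T$ has a Lipschitz second derivative. We then prove that this rate is optimal: no deterministic method based on such subproblems is faster, even for a fixed quadratic map $T$ on $\R^4$. Thus superlinear convergence is attainable, but no order greater than one can be guaranteed, and the number of subproblems needed for accuracy $\epsilon$ is $\Theta(\sqrt{\log(1/\epsilon)})$. If $T$ has only a Lipschitz Jacobian, this number becomes $\Theta(\log(1/\epsilon))$. If $T$ is affine on the solution set, it drops to $O(\log\log(1/\epsilon))$.
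\end{abstract}

\section{Introduction}

A simple bilevel problem selects, among the solutions of a lower-level problem, one that is best for a second criterion. When the lower level has explicit constraints, or is a saddle-point problem or a game, its solutions are described by a monotone inclusion. This leads to the problem
\begin{equation}\label{simple}
\min_{x\in\R^n}F(x)\quad\text{s.t.}\quad x\in X:=\{x\in\R^n: 0\in T(x)+B(x)\},
\end{equation}
where $F$ is smooth and strongly convex, $B$ is maximal monotone, and $T$ is smooth and monotone on the domain of $B$. The choice $T=\nabla f$, $B=\partial g$ gives the usual model with convex composite lower-level objective $f+g$. The same model with conic side constraints,
\begin{equation}\label{eq:side}
\min_\xi F_0(\xi)\quad\text{s.t.}\quad \xi\in\argmin(f+g),\quad c(\xi)\in-\mathcal K,
\end{equation}
takes the form \eqref{simple} after multipliers are introduced; see Section~\ref{sec:global}.

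Most algorithms for these problems use first-order information. For a lower-level minimization problem, see Solodov \cite{Solodov} and Sabach and Shtern \cite{Sabach}. For a lower-level variational inequality, see Facchinei et al.\ \cite{FPSL}, Kaushik and Yousefian \cite{Kaushik}, and Dvurechensky et al.\ \cite{Dvurechensky}. Many of these methods follow the solution $x_\sigma$ of the penalized, or Tikhonov, problem
\begin{equation}\label{eq:penalty}
0\in T(x)+B(x)+\sigma\nabla F(x)
\end{equation}
as $\sigma\downarrow0$ \cite[Chapter~12]{FP}. In the minimization case, Song et al.\ \cite{Song} recently obtained sharp bounds on the resulting bias.

Newton-type methods for the lower-level problem alone are well understood. Under an error bound, regularized Josephy--Newton iterations converge quadratically even if solutions are not isolated \cite{Fischer,MYZZ,LeeWright}, but they give no control over which solution is reached. The closest work to ours is that of Bai, Mordukhovich, Zeng, and Zhang \cite{BMZZ}, who introduced a superlinearly convergent method for simple bilevel optimization. They apply proximal Newton steps to \eqref{eq:penalty} with a vanishing $\sigma$, for a lower-level objective $f+g$ in which $f$ is a strictly convex function of a linear image of $x$. Their regularity assumptions are metric subregularity at the lower level and quadratic growth at the upper level. Notably, $g$ is an arbitrary closed convex function, and no uniform error bound for the penalized problems is needed. We ask which rate remains possible for \eqref{simple} when $B$ is equally arbitrary.

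The analysis in \cite{BMZZ} uses the fact that $\nabla^2f$ annihilates $X-X$ at every point. All curvature of $X$ then comes from $g$, which the subproblem retains exactly. This fails for \eqref{eq:side}. The multiplier of the side constraint vanishes on $X$ and has the form $\sigma w$ at $x_\sigma$, so the constraint contributes a term $\sigma\ip{w}{c''}$ to the Newton matrix. This term is as large as $\sigma\nabla^2F$. A fast method must therefore determine $w$, for which the assumptions provide no error bound. The same obstacle occurs in single-level conic programming. Stabilized sequential quadratic programming overcomes it for polyhedral and piecewise linear-quadratic structures \cite{Wright,Hager,HangSarabi}. For nonpolyhedral sets, the superlinear results in \cite{MMS} and those reviewed in \cite{HangSarabi} need a unique multiplier and further regularity.

We make three contributions. First, we construct a globally convergent method for \eqref{simple} with error $O(\exp(-ck^2))$ after $k$ Newton subproblems (Theorem~\ref{thm:upper}). It recovers the affine hull of $X$, treats the rescaled displacement from this hull as a multiplier, and locates that multiplier by cutting planes. To our knowledge, this is the first superlinear rate for selection over a general subregular monotone inclusion. It also appears to be new for strongly convex programs over arbitrary convex sets and cones under Slater's condition alone (Corollary~\ref{cor:side}). Second, we prove a matching lower bound (Theorem~\ref{thm:lower}). It holds for an instance of \eqref{eq:side} with three variables and one quadratic side constraint. Third, we settle two neighboring cases. With only a Lipschitz Jacobian, which is the smoothness used in \cite{BMZZ}, superlinear convergence cannot be guaranteed. If $T$ is affine on $X$, quadratic convergence holds, and this removes the structural condition on $f$ in \cite{BMZZ}. The numbers of subproblems needed for accuracy $\epsilon$ are as follows.

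\begin{center}
\begin{tabular}{lll}
\hline
Hypothesis on $T$ & Subproblems & Results\\
\hline
$T'$ Lipschitz & $\Theta(\log(1/\epsilon))$ & Theorem~\ref{thm:rough}, Proposition~\ref{prop:linear}\\
$T''$ Lipschitz & $\Theta(\sqrt{\log(1/\epsilon)})$ & Theorems~\ref{thm:upper} and \ref{thm:lower}\\
$T'$ Lipschitz, $T$ affine on $X$ & $O(\log\log(1/\epsilon))$ & Theorem~\ref{thm:flat}\\
\hline
\end{tabular}
\end{center}

These are asymptotic results for exactly solved subproblems. The constants depend on the dimension, and we make no claim of practical efficiency. Theorem~\ref{thm:flat} allows upper-level quadratic growth in place of strong convexity; we do not know whether Theorem~\ref{thm:upper} does. Unless stated otherwise, the following conditions are in force.

\begin{standingassumption}
Write $A:=T+B$, $G:=\nabla F$, $D:=\operatorname{cl}\operatorname{dom}B$, and $d_X:=\dist(\cdot,X)$.
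\begin{enumerate}[label=(\alph*)]
\item The operator $B$ is maximal monotone. The map $T:\R^n\to\R^n$ has a locally Lipschitz Jacobian, and $\ip{d}{T'(x)d}\ge0$ for all $x\in D$ and $d\in\R^n$. The set $X$ is nonempty.
\item The map $G$ has a locally Lipschitz Jacobian, and $G'(x)\succeq I$ on $D$. The unique solution of \eqref{simple} is denoted by $\bar x$.
\item The operator $A$ is metrically subregular at $(\bar x,0)$: for some $\kappa>0$ and $\rho\in(0,1]$,
\begin{equation}\label{eq:subreg}
d_X(x)\le\kappa\dist(0,A(x))\qquad\text{whenever }\|x-\bar x\|\le\rho.
\end{equation}
\end{enumerate}
\end{standingassumption}

Section~\ref{sec2} fixes the computational model and collects basic estimates. Section~\ref{sec3} treats a single penalized problem. Section~\ref{sec4} assembles the global method and proves the convergence rates, and Section~\ref{sec5} proves the lower bounds.

\section{Preliminaries}\label{sec2}

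We write $\|\cdot\|$ for the Euclidean and spectral norms, $\B_r(x)$ for the closed ball, $N_\Omega$ for the normal cone to a convex set $\Omega$, and $J_B:=(I+B)^{-1}$. The set $D$ is convex, and the sum of $B$ and a continuous map that is monotone on $D$ is maximal monotone \cite[Chapter~12]{RW}. If that map is strongly monotone on $D$, the sum has exactly one zero. In particular, $X$ is closed and convex and $x_\sigma$ is well defined. We set $L:=\operatorname{span}(X-X)$ and denote the orthogonal projector onto $L$ by $P_L$.

\begin{definition}\label{def:method}
A \emph{Newton step} consists of an evaluation of $T,T',G,G'$ at one point, followed by the solution of one inclusion
\begin{equation}\label{eq:oracle}
0\in Mx+q+B(x),
\end{equation}
where $M$ is positive definite, not necessarily symmetric. A \emph{proximal Newton method} is a deterministic algorithm that starts from $x^0\in D$ and accesses the data only through Newton steps. It may choose the evaluation point, $M$, and $q$ from all previous information. Its output after $k$ steps is denoted by $x^k$.
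\end{definition}

For $B=\partial g$ and symmetric $M$, \eqref{eq:oracle} is the usual proximal Newton subproblem.

To compare upper and lower bounds, we need uniform constants. An instance has \emph{size at most} $\Gamma$ if the following hold:
\begin{itemize}
\item $\Gamma$ bounds $\kappa$, $1/\rho$, and $\|x^0-\bar x\|$;
\item $\Gamma$ bounds the norms and Lipschitz moduli of $T,T',G,G'$ on $\B_{\|x^0-\bar x\|+2}(\bar x)$, and those of $T''$ when Assumption~\ref{asup:smooth} below is imposed;
\item $X\cap\B_\rho(\bar x)$ contains a ball of radius $1/\Gamma$ relative to the affine hull of $X$.
\end{itemize}
Every instance has finite size. A \emph{constant} is a positive number depending only on $n$ and $\Gamma$, and $C$ denotes a constant that may change from line to line.

We first bound the bias of penalization. Estimates of this type are known \cite{BMZZ,Song}; we state a version that also applies to model problems.

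\begin{lemma}\label{lem:penalty}
Let $\widetilde T,\widetilde G$ be continuous, with $\widetilde T$ monotone and $\widetilde G$ $\theta$-strongly monotone on $D$. Let $\widehat x\in X$ be a zero of $\widetilde A:=\widetilde T+B$ with $-\widetilde G(\widehat x)\in N_X(\widehat x)$. Suppose that $\|\widetilde G(x)\|\le M_0$ and $d_X(x)\le\widetilde\kappa\dist(0,\widetilde A(x))$ on $\B_r(\widehat x)$. If $\sigma>0$ and $2\widetilde\kappa M_0^2\sigma<\theta r^2$, then the zero $x$ of $\widetilde A+\sigma\widetilde G$ satisfies
\[
d_X(x)\le2\widetilde\kappa M_0\sigma,\qquad \theta\|x-\widehat x\|^2\le2\widetilde\kappa M_0^2\sigma .
\]
In particular, for all $\sigma$ below a constant,
\begin{equation}\label{eq:bias}
d_X(x_\sigma)\le C\sigma,\qquad\|x_\sigma-\bar x\|\le C\sqrt\sigma .
\end{equation}
\end{lemma}
\begin{proof}
Let $x$ be the zero of $\widetilde A+\sigma\widetilde G+N_{\B_r(\widehat x)}$. Then $-\sigma\widetilde G(x)-t(x-\widehat x)\in\widetilde A(x)$ for some $t\ge0$, and monotonicity gives $t\|x-\widehat x\|^2\le-\sigma\ip{\widetilde G(x)}{x-\widehat x}$. Hence $t\|x-\widehat x\|\le\sigma M_0$, so $d_X(x)\le2\widetilde\kappa M_0\sigma$. Since also $\ip{\widetilde G(x)}{x-\widehat x}\le0$,
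\[
\theta\|x-\widehat x\|^2\le\ip{\widetilde G(\widehat x)}{\widehat x-x}\le\ip{\widetilde G(\widehat x)}{\Proj_X(x)-x}\le M_0d_X(x)<\theta r^2 .
\]
Thus $x$ is interior to the ball and is the zero of $\widetilde A+\sigma\widetilde G$.
\end{proof}

Next we recall the regularized Newton map of the lower level. For $x\in D$, put $r(x):=\|x-J_B(x-T(x))\|$. Let $\mathcal N(x):=x$ if $r(x)=0$, and otherwise let $\mathcal N(x)$ be the zero of
\begin{equation}\label{eq:lowermodel}
T(x)+(T'(x)+r(x)I)(\cdot-x)+B .
\end{equation}
One evaluation of $\mathcal N$ takes two Newton steps. The next lemma is known, see \cite{LeeWright}; we include the proof to show that its constants are uniform.

\begin{lemma}\label{lem:restore}
There is a constant $\rho_1$ such that, for $p^0\in D\cap\B_{\rho_1}(\bar x)$, the iterates $p^{j+1}=\mathcal N(p^j)$ converge to a point $p^\infty\in X$, and
\[
d_X(p^{j+1})\le Cd_X(p^j)^2,\qquad\|p^j-p^\infty\|\le Cd_X(p^j),\qquad\|p^j-\bar x\|\le C\|p^0-\bar x\|.
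\]
\end{lemma}
\begin{proof}
Let $x\in D$ be near $\bar x$ and put $x':=J_B(x-T(x))$. The map $x\mapsto x'$ is Lipschitz near $\bar x$ and fixes $X$, so $r(x)\le Cd_X(x)$. Conversely, $x-x'+T(x')-T(x)\in A(x')$ and \eqref{eq:subreg} give $d_X(x)\le Cr(x)$.

The operator \eqref{eq:lowermodel} is $r(x)$-strongly monotone, and its value at $\Proj_X(x)$ contains a vector of norm at most $r(x)d_X(x)+Cd_X(x)^2$. Therefore $\|\mathcal N(x)-x\|\le Cd_X(x)$. By Taylor's formula, $A(\mathcal N(x))$ then contains a vector of norm at most $Cd_X(x)^2$, so $d_X(\mathcal N(x))\le Cd_X(x)^2$. For small $\rho_1$, the distance $d_X$ is at least halved at each step. Summing the step lengths keeps the iterates near $\bar x$ and proves the remaining assertions.
\end{proof}

Finally, to \emph{cut} an ellipsoid $E$ with center $\widehat w$ \emph{with normal} $v\ne0$ means to replace it by the smallest ellipsoid containing $\{w\in E:\ip{v}{w-\widehat w}\le0\}$. In dimension at most $n$, a cut multiplies the volume by at most $\exp(-1/(2n+2))$ \cite[Section~3.1]{GLS}. If we start from a ball of radius $R$ and all cuts retain a fixed ball of radius $r$, their number is therefore at most
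\begin{equation}\label{eq:cuts}
2n(n+1)\log(R/r).
\end{equation}

\section{A Proximal Newton Method with Multiplier Cuts}\label{sec3}

This section shows how to improve an approximation of $\bar x$ from accuracy $\sigma^{0.39}$ to accuracy $C\sqrt\sigma$ in $O(\sqrt{\log(1/\sigma)})$ Newton steps.

\subsection{The Method for a Fixed Penalty Parameter}

Suppose that we are given $\sigma>0$, a point $p\in D$, and an orthogonal projector $P$ such that
\begin{equation}\label{eq:input}
d_X(p)\le\sigma,\qquad\|p-\bar x\|\le\sigma^{0.39},\qquad\|P-P_L\|\le\sigma .
\end{equation}
Section~\ref{sec4} explains how to obtain them. Define
\[
Q:=I-P,\qquad w(x):=\frac{Q(x-p)}{\sigma},\qquad w^*:=w(x_\sigma),\qquad\eta:=\exp\bigl(-\sqrt{\log(1/\sigma)}\bigr).
\]
Throughout this section, $\sigma$ is below a sufficiently small constant. We use repeatedly that $\eta\to0$ and $\sigma^a/\eta\to0$ as $\sigma\downarrow0$, for every $a>0$.

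The vector $w^*$ plays the role of a Lagrange multiplier. The points $x_\sigma$ and $p$ lie within $C\sigma$ of $X$, and $\|Qd\|\le\sigma\|d\|$ for $d\in L$. Hence $\|w^*\|\le C$, and we fix a constant $R\ge\|w^*\|+1$.

Given an estimate $\widehat w\in\range Q$ with $\|\widehat w\|\le R$ and a parameter $\mu\in[\sigma,\sigma^{3/4}]$, consider the stabilized problem
\begin{equation}\label{eq:stab}
0\in A(y)+\sigma G(y)+\mu\,(w(y)-\widehat w).
\end{equation}
It is an analogue of a step of the method of multipliers \cite{Rockafellar}. After division by $\sigma\mu$, its smooth part is $\Phi$, and we measure distances with the matrix $W$, where
\[
\Phi(x):=\frac{T(x)+\sigma G(x)}{\sigma\mu}+\frac{w(x)-\widehat w}{\sigma},\qquad W:=\frac P\mu+\frac Q{\sigma^2},\qquad\|d\|_\mu:=\ip{d}{Wd}^{1/2}.
\]
The standing assumptions give
\begin{equation}\label{eq:strong}
\ip{d}{\Phi'(x)d}\ge\|d\|_\mu^2\qquad\forall\,x\in D,\ d\in\R^n .
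\end{equation}
For $x\in D$, $z\in\R^n$, and $\gamma\ge0$, let $\mathcal S(x,z,\gamma)$ be the solution $x_+\in D$ of
\begin{equation}\label{eq:step}
0\in\Phi(x)+\Phi'(x)(x_+-x)+\gamma W(x_+-z)+(\sigma\mu)^{-1}B(x_+).
\end{equation}
This is one Newton step.

Algorithm~\ref{alg:inner} solves \eqref{eq:stab} approximately by a fixed number of these steps. If the multiplier hardly moves, it reduces $\mu$ by the factor $\eta$. Otherwise the displacement separates $\widehat w$ from $w^*$, and the algorithm makes a cut. The use of a proximal step to produce a separating hyperplane is familiar from Solodov and Svaiter \cite{SolodovSvaiter}, and the use of ellipsoids for monotone problems from L\"uthi \cite{Luthi}.

\begin{algorithm}[!ht]
\caption{Newton steps with multiplier cuts}\label{alg:inner}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $(\sigma,p,P)$, the constant $R$, and the constants $\bar\gamma,m$ of Lemma~\ref{lem:solver}.
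\State Set $x:=p$, $\mu:=\sigma^{3/4}$, and $E:=\B_R(0)\cap\range Q$.
\While{$\mu\ge\sigma$}
\State While the center $\widehat w$ of $E$ has $\|\widehat w\|>R$, cut $E$ with normal $\widehat w$.
\State Set $\widetilde y:=\mathcal S\bigl(x,\,x+\sigma(\widehat w-w(x)),\,1/\eta\bigr)$.\label{line:first}
\State Repeat $\widetilde y:=\mathcal S(\widetilde y,\widetilde y,\bar\gamma)$ $m$ times, and then $\widetilde y:=\mathcal S(\widetilde y,\widetilde y,0)$ four times.\label{line:second}
\State Set $\widetilde v:=\widehat w-w(\widetilde y)$.
\If{$\|\widetilde v\|\le\eta^3$}
\State Set $x:=\widetilde y$ and $\mu:=\eta\mu$.
\Else
\State Cut $E$ with normal $\widetilde v$.
\EndIf
\EndWhile
\State \textbf{Return} $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Structural Properties and the Smoothness Assumption}

For the rest of this section we impose one more derivative. Theorem~\ref{thm:rough} shows that the standing assumptions alone would not suffice.

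\begin{assumption}\label{asup:smooth}
The map $T$ is twice differentiable and $T''$ is locally Lipschitz.
\end{assumption}

Monotonicity forces one block of $T''$ to vanish on $X$.

\begin{lemma}\label{lem:structure}
For all $q,q'\in X$ and $a,b,d\in L$,
\begin{equation}\label{eq:null}
\ip{T(q)-T(q')}{q-q'}=0,\qquad\ip{a}{T''(q)[b,d]}=0 .
\end{equation}
The first identity does not require Assumption~\ref{asup:smooth}.
\end{lemma}
\begin{proof}
The first inner product is nonnegative because $T$ is monotone on $D$. It is nonpositive because $-T(q)\in B(q)$ and $-T(q')\in B(q')$.

It follows that $\ip{a}{T'(q)a}=0$ for $q$ in the relative interior of $X$ and $a\in L$. Differentiating in a direction $d\in L$ gives $\ip{a}{T''(q)[a,d]}=0$. The trilinear form $\ip{a}{T''(q)[b,d]}$ on $L$ is thus skew in $(a,b)$ and symmetric in $(b,d)$, and such a form is zero. The conclusion extends to all of $X$ by continuity.
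\end{proof}

As a consequence, $\Phi$ has uniformly bounded linearization error in the norm $\|\cdot\|_\mu$ on the convex tube
\[
\mathcal U:=\{x\in D\cap\B_\rho(\bar x):d_X(x)\le\sigma^{5/8}\}.
\]
We write $\|\cdot\|_\mu^*$ for the dual norm.

\begin{lemma}\label{lem:smooth}
There is a constant $\Lambda\ge1$ such that, for all $\mu\in[\sigma,\sigma^{3/4}]$ and $x,x+d\in\mathcal U$,
\[
\|\Phi(x+d)-\Phi(x)-\Phi'(x)d\|_\mu^*\le\Lambda\|d\|_\mu^2 .
\]
\end{lemma}
\begin{proof}
Since $\sigma^2\le\mu$, we have
\begin{equation}\label{eq:norms}
\|d\|\le\sqrt\mu\,\|d\|_\mu,\qquad\|Qd\|\le\sigma\|d\|_\mu,\qquad\|a\|_\mu^*\le\sqrt\mu\,\|Pa\|+\sigma\|a\| .
\end{equation}
Let $z\in[x,x+d]\subset\mathcal U$ and $q:=\Proj_X(z)$. Lemma~\ref{lem:structure} gives $P_LT''(q)[P_Ld,P_Ld]=0$. Replacing in turn $P_L$ by $P$, $q$ by $z$, and $Pd$ by $d$, we obtain
\[
\|PT''(z)[d,d]\|\le C(\sigma+\sigma^{5/8})\|d\|^2+C\|Qd\|\,\|d\|\le C(\sigma^{5/8}\mu+\sigma\sqrt\mu)\|d\|_\mu^2\le C\sigma\sqrt\mu\,\|d\|_\mu^2 ,
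\]
where the last step uses $\sqrt\mu\le\sigma^{3/8}$. Also $\|T''(z)[d,d]\|\le C\mu\|d\|_\mu^2$. By \eqref{eq:norms}, it follows that $\|T''(z)[d,d]\|_\mu^*\le C\sigma\mu\|d\|_\mu^2$. Integration along the segment bounds the contribution of $T/(\sigma\mu)$. The contribution of $G/\mu$ is at most $C\mu^{-1/2}\|d\|^2\le C\|d\|_\mu^2$, and $w$ is affine.
\end{proof}

\subsection{Local Complexity}

The analysis has three parts. We derive a separation inequality for the exact solution of \eqref{eq:stab}, show that a bounded number of Newton steps preserves it, and count the iterations.

\begin{lemma}\label{lem:exact}
Let $y$ solve \eqref{eq:stab} and put $v:=\widehat w-w(y)$. Then
\begin{equation}\label{eq:separation}
\ip{v}{\widehat w-w^*}\ge\|v\|^2+\|y-x_\sigma\|^2/\mu .
\end{equation}
Consequently, $\|v\|\le2R$, $\|y-x_\sigma\|^2\le2R\mu\|v\|$, and $y\in\mathcal U$.
\end{lemma}
\begin{proof}
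The operator $A+\sigma G$ is $\sigma$-strongly monotone. Its values contain $\mu v$ at $y$ and $0$ at $x_\sigma$. Since $v\in\range Q$,
\[
\sigma\|y-x_\sigma\|^2\le\mu\ip{v}{y-x_\sigma}=\mu\sigma\ip{v}{\widehat w-v-w^*},
\]
which is \eqref{eq:separation}. The next two bounds follow from $\|\widehat w-w^*\|\le2R$. Together with \eqref{eq:bias}, they give $\|y-\bar x\|\le C\sqrt\mu$. Then \eqref{eq:subreg} yields $d_X(y)\le\kappa\|\mu v-\sigma G(y)\|\le C\mu\le\sigma^{5/8}$.
\end{proof}

\begin{lemma}\label{lem:solver}
There are constants $\bar\gamma$ and $m$ with the following property. If
\begin{equation}\label{eq:invariant}
x\in\mathcal U,\qquad\|P(x-x_\sigma)\|^2\le\eta\mu,\qquad\|w(x)\|\le R+1,
\end{equation}
then lines~\ref{line:first}--\ref{line:second} of Algorithm~\ref{alg:inner} produce a point $\widetilde y\in\mathcal U$ with
\begin{equation}\label{eq:accuracy}
\|\widetilde y-y\|_\mu\le\frac{\eta^8+\|v\|^2}{100R}.
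\end{equation}
\end{lemma}
\begin{proof}
We first consider a general step $u_+=\mathcal S(u,z,\gamma)$, where $u\in\mathcal U$, $0\le\gamma\le1/\eta$, and $\|u-y\|_\mu,\|z-y\|_\mu\le C$. By \eqref{eq:strong}, the operator in \eqref{eq:step} is $(1+\gamma)$-strongly monotone in $\|\cdot\|_\mu$. Evaluating it at $y$ and using Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:one}
(1+\gamma)\|u_+-y\|_\mu\le\gamma\|z-y\|_\mu+\Lambda\|u-y\|_\mu^2 .
\end{equation}
Thus $\|u_+-y\|_\mu\le C$, and so $\|u_+-u\|$ and $\|u_+-\bar x\|$ are at most $C\sqrt\mu$. Put $d:=u_+-u$. By \eqref{eq:step}, the set $A(u_+)$ contains
\[
[T(u_+)-T(u)-T'(u)d]-\sigma[G(u)+G'(u)d]-\mu(w(u_+)-\widehat w)-\sigma\mu\gamma W(u_+-z).
\]
The first three terms have norm at most $C\mu$. The last has norm at most $\mu\gamma\|u_+-z\|_\mu\le C\mu/\eta$, because $\|W\|\le\sigma^{-2}$. Now \eqref{eq:subreg} gives $d_X(u_+)\le C\sigma^{3/4}/\eta\le\sigma^{5/8}$, so $u_+\in\mathcal U$.

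We may therefore also apply Lemma~\ref{lem:smooth} to the pair $u,u_+$. When $z=u$, strong monotonicity of $\Phi+(\sigma\mu)^{-1}B$ between $u_+$ and $y$ gives
\[
\|u_+-y\|_\mu^2\le\Lambda\|d\|_\mu^2\|u_+-y\|_\mu-\gamma\ip{Wd}{u_+-y}.
\]
Expanding the inner product, we obtain
\begin{equation}\label{eq:two}
(2+\gamma)\|u_+-y\|_\mu^2\le\gamma\|u-y\|_\mu^2-\bigl(\gamma-2\Lambda\|u_+-y\|_\mu\bigr)\|d\|_\mu^2 .
\end{equation}

We now follow the algorithm. The point $z:=x+\sigma(\widehat w-w(x))$ satisfies $Pz=Px$ and $w(z)=\widehat w$. By \eqref{eq:invariant} and Lemma~\ref{lem:exact},
\[
\|x-y\|_\mu\le C,\qquad\|z-y\|_\mu\le\sqrt\eta+\sqrt{2R\|v\|}+\|v\| .
\]
By \eqref{eq:one}, the error $\|\widetilde y-y\|_\mu$ after line~\ref{line:first} is at most $C_0\sqrt{\eta+\|v\|}$, where $C_0$ depends only on $R$ and $\Lambda$.

Set $\Delta:=C_0\sqrt{1+2R}$ and $\bar\gamma:=4\Lambda\Delta$. If the error is at most $\Delta$, then \eqref{eq:one} shows that a step with parameter $\bar\gamma$ leaves it below $2\Delta$. By \eqref{eq:two}, that step in fact multiplies the error by at most $(\bar\gamma/(2+\bar\gamma))^{1/2}$. After $m$ such steps,
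\[
\Lambda\|\widetilde y-y\|_\mu\le\beta\sqrt{\eta+\|v\|},\qquad\beta:=\Lambda C_0\Bigl(\frac{\bar\gamma}{2+\bar\gamma}\Bigr)^{m/2}.
\]
Choose $m$ so that $\beta\sqrt{1+2R}\le1$ and $2^7(2R)^6\beta^{16}\le1/(100R)$. By \eqref{eq:one}, each of the last four steps squares the bound on $\Lambda\|\widetilde y-y\|_\mu$. The final error is at most
\[
\beta^{16}(\eta+\|v\|)^8\le2^7\beta^{16}\bigl(\eta^8+(2R)^6\|v\|^2\bigr),
\]
which implies \eqref{eq:accuracy}. All intermediate errors are bounded by constants, so all iterates lie in $\mathcal U$.
\end{proof}

\begin{proposition}\label{prop:phase}
Suppose that Assumption~\ref{asup:smooth} and \eqref{eq:input} hold, and that $\sigma$ is below a sufficiently small constant. Then Algorithm~\ref{alg:inner} stops after at most $C\sqrt{\log(1/\sigma)}$ Newton steps and returns $x\in D$ with $\|x-\bar x\|\le C\sqrt\sigma$.
\end{proposition}
\begin{proof}
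We show that \eqref{eq:invariant} holds throughout, and that $E$ always contains the ball $\mathcal B:=\B_{\eta^3/2}(w^*)\cap\range Q$. Initially $w(p)=0$, $p\in\mathcal U$, and $\|p-x_\sigma\|^2\le C\sigma^{0.78}\le\eta\sigma^{3/4}$. Also $\mathcal B\subset\B_R(0)$, so the cuts with normal $\widehat w$ retain $\mathcal B$.

Consider one iteration, and let $\delta$ be the right-hand side of \eqref{eq:accuracy}. Then
\begin{equation}\label{eq:vclose}
\|\widetilde v-v\|\le\delta\le\eta^8/100+\|v\|/50 .
\end{equation}
Suppose that $\|\widetilde v\|\le\eta^3$. Then $\|v\|\le2\eta^3$, and Lemma~\ref{lem:exact} gives
\[
\|P(\widetilde y-x_\sigma)\|^2\le\mu\bigl(\delta+\sqrt{4R\eta^3}\bigr)^2\le C\eta^3\mu\le\eta\,(\eta\mu).
\]
Moreover, $\widetilde y\in\mathcal U$ and $\|w(\widetilde y)\|\le R+1$. Hence \eqref{eq:invariant} holds for the updated pair $(x,\mu)$.

Suppose instead that $\|\widetilde v\|>\eta^3$. Then $\|v\|\ge0.9\|\widetilde v\|$ by \eqref{eq:vclose}, and \eqref{eq:separation} gives
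\[
\ip{\widetilde v}{\widehat w-w^*}\ge\|v\|^2-2R\delta=0.98\|v\|^2-0.02\eta^8\ge\tfrac12\|\widetilde v\|^2\ge\tfrac12\eta^3\|\widetilde v\| .
\]
The cut therefore retains $\mathcal B$, while $(x,\mu)$ is unchanged.

The ball $\mathcal B$ does not depend on $\mu$. By \eqref{eq:cuts}, the total number of cuts over all values of $\mu$ is at most $2n(n+1)\log(2R/\eta^3)$. The number of reductions of $\mu$ is at most $1+\log(1/\sigma)/\log(1/\eta)$. By the choice of $\eta$, both numbers are at most $C\sqrt{\log(1/\sigma)}$, and each iteration takes $m+5$ steps. At termination $\mu<\sigma$, so \eqref{eq:invariant} gives $\|x-x_\sigma\|\le\sqrt\sigma+C\sigma$. The result follows from \eqref{eq:bias}.
\end{proof}

\section{Globalization and Convergence Analysis}\label{sec4}

It remains to reach a neighborhood of $\bar x$ and to supply the projector $P$. We obtain $P$ from several lower-level Newton sequences whose limits affinely span $X$.

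\subsection{Initialization}

For a finite family $\Pi$ of points, let $Y(\Pi)$ be the matrix whose columns are all pairwise differences of its members. Let $\Pi^\infty$ be the family of their limits under iteration of $\mathcal N$.

\begin{lemma}\label{lem:init}
There is a constant $\varsigma$ with the following property. For every sufficiently small $\omega_0>0$, a number of Newton steps depending only on $n,\Gamma,\omega_0$ produces a point $x\in D\cap\B_{\omega_0}(\bar x)$ and a family $\Pi\subset D\cap\B_{\rho_1}(\bar x)$ of at most $C$ points, such that $d_X\le\omega_0^3$ on $\Pi$, $\range Y(\Pi^\infty)=L$, and all nonzero singular values of $Y(\Pi^\infty)$ are at least $\varsigma$.
\end{lemma}
\begin{proof}
By \eqref{eq:bias}, fix $\sigma\le1$ with $\|x_\sigma-\bar x\|\le\omega_0/2$. On $D\cap\B_{\|x^0-x_\sigma\|}(x_\sigma)$, the map $T+\sigma G$ is $\sigma$-strongly monotone and $2\Gamma$-Lipschitz. The forward--backward map with step size $\sigma/(2\Gamma)^2$ is therefore a contraction of this set with fixed point $x_\sigma$. Iterating it from $x^0$ yields $x$.

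Let $\rho_2$ and then $h$ be small constants, and assume $\omega_0\le\rho_2/2$. Take an $h$-net of $\B_{\rho_2}(x)$. Apply $z\mapsto J_B(z-T(z))$ to each of its points, and then apply $\mathcal N$ often enough that $d_X\le\omega_0^3$. The first map is Lipschitz, fixes $X$, and takes values in $D$. By Lemma~\ref{lem:restore}, the resulting family $\Pi$ lies in $\B_{\rho_1}(\bar x)$ if $\rho_2$ is small. Moreover, every point of $X\cap\B_{\rho_2/2}(\bar x)$ is within $Ch$ of a member of $\Pi^\infty$.

By convexity, $X\cap\B_{\rho_2/2}(\bar x)$ contains a relative ball of constant radius $2\varsigma$. It thus contains points $q$ and $q+2\varsigma e_i$, where $(e_i)$ is an orthonormal basis of $L$. Hence $Y(\Pi^\infty)$ has columns within $Ch$ of the vectors $2\varsigma e_i$. All its columns lie in $L$, so the claim follows for small $h$.
\end{proof}

\subsection{Global Convergence}\label{sec:global}

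Algorithm~\ref{alg:outer} is the complete method. Its output $x^k$ after $k$ Newton steps is the current value of its variable $x$, or $x^0$ during the initialization.

\begin{algorithm}[!ht]
\caption{Global method}\label{alg:outer}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $x^0\in D$ and a size bound $\Gamma$.
\State Fix a sufficiently small constant $\omega:=\omega_0$, and compute $x,\Pi$ as in Lemma~\ref{lem:init}.
\Loop
\State Set $\sigma:=\omega^{5/2}$ and $p:=\mathcal N(\mathcal N(x))$.
\State Let $P$ project onto the span of the left singular vectors of $Y(\Pi)$ with singular values above $\omega$.
\State Replace $x$ by the output of Algorithm~\ref{alg:inner} for $(\sigma,p,P)$.
\State Apply $\mathcal N$ once to each member of $\Pi$, and set $\omega:=\omega^{6/5}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that the standing assumptions and Assumption~\ref{asup:smooth} hold. For every $x^0\in D$ and every bound $\Gamma$ on the size of the instance, Algorithm~\ref{alg:outer} satisfies
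\[
\|x^k-\bar x\|\le C\exp(-k^2/C)\qquad\forall\,k\ge0,
\]
where $C$ depends only on $n$ and $\Gamma$. In particular, $\{x^k\}$ converges $R$-superlinearly to $\bar x$ and reaches accuracy $\epsilon$ in $O(\sqrt{\log(1/\epsilon)})$ Newton steps.
\end{theorem}
\begin{proof}
We show by induction that, at the start of each outer iteration, $\|x-\bar x\|\le\omega$ and $d_X\le\omega^3$ on $\Pi$. This holds initially by Lemma~\ref{lem:init}. Assume that it holds for the current $\omega$. For small $\omega_0$, Lemma~\ref{lem:restore} gives
\[
d_X(p)\le C\omega^4\le\sigma,\qquad\|p-\bar x\|\le C\omega=C\sigma^{0.4}\le\sigma^{0.39},\qquad\|Y(\Pi)-Y(\Pi^\infty)\|\le C\omega^3 .
\]
The family $\Pi^\infty$ never changes. By Weyl's inequality, exactly $\dim L$ singular values of $Y(\Pi)$ exceed $\omega$, and they are at least $\varsigma/2$. Since $\|(I-P_L)Y(\Pi)\|\le C\omega^3$, the corresponding left singular vectors lie within $C\omega^3$ of $L$. Hence $\|P-P_L\|\le C\omega^3\le\sigma$, and \eqref{eq:input} holds.

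By Proposition~\ref{prop:phase}, the new point $x$ has error at most $C\omega^{5/4}\le\omega^{6/5}$. On the new family $\Pi$ we have $d_X\le C\omega^6\le\omega^{18/5}$. This completes the induction.

Let $\omega_j$ be the value of $\omega$ in outer iteration $j$. That iteration takes at most $C\sqrt{\log(1/\omega_j)}$ steps, and these bounds grow geometrically in $j$. If step $k$ falls in outer iteration $j$, then $k\le C\sqrt{\log(1/\omega_j)}$, and so $\|x^k-\bar x\|\le\omega_j\le\exp(-k^2/C)$. The initialization takes at most $C$ steps, which are covered by enlarging $C$.
\end{proof}

\begin{remark}
Knowledge of $\Gamma$ can be dispensed with at an arbitrarily small cost. Given any function $\psi(k)\uparrow\infty$, restart Algorithm~\ref{alg:outer} from $x^0$ with budgets of $2^j$ steps and trial bounds $\Gamma_j\uparrow\infty$, abandoning a run if one of its operations is undefined. Let $\Gamma_j$ grow so slowly that the corresponding constants in Theorem~\ref{thm:upper} are $o(\min\{j,\psi(2^j)\})$. On every instance, the last completed run then has error at most $\exp(-k^2/\psi(k))$ for all large $k$.
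\end{remark}

We next apply the theorem to \eqref{eq:side}. Let $\mathcal K$ be a closed convex cone with dual cone $\mathcal K^*$, and let $g$ be proper, closed, and convex. Assume that $f$ and $c$ have locally Lipschitz third derivatives, and that $f$ and $\ip{\lambda}{c(\cdot)}$ are convex for all $\lambda\in\mathcal K^*$. Assume also that $\nabla^2F_0\succeq I$ is locally Lipschitz. With $x=(\xi,\lambda)$, set
\begin{equation}\label{eq:kkt}
T(x):=\bigl(\nabla f(\xi)+c'(\xi)^\top\lambda,\,-c(\xi)\bigr),\qquad B:=\partial g\times N_{\mathcal K^*},\qquad F(x):=F_0(\xi)+\tfrac12\|\lambda\|^2 .
\end{equation}

\begin{corollary}\label{cor:side}
Suppose that some minimizer $\widehat\xi$ of $f+g$ satisfies $c(\widehat\xi)+\B_\tau(0)\subset-\mathcal K$ with $\tau>0$, and that $\partial(f+g)$ is metrically subregular at $(\bar\xi,0)$, where $\bar\xi$ solves \eqref{eq:side}. Then the data \eqref{eq:kkt} satisfy the hypotheses of Theorem~\ref{thm:upper}, with
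\[
X=\{\xi\in\argmin(f+g):c(\xi)\in-\mathcal K\}\times\{0\},\qquad\bar x=(\bar\xi,0).
\]
In particular, the rate $O(\exp(-k^2/C))$ holds for $\min\{F_0(\xi):\xi\in\Omega,\ c(\xi)\in-\mathcal K\}$, with any closed convex set $\Omega$, under Slater's condition alone.
\end{corollary}
\begin{proof}
The symmetric part of $T'$ is positive semidefinite on $D$, and the displayed set is contained in $X$. Let $(a,b)\in A(\xi,\lambda)$ and $\epsilon:=\|(a,b)\|$. Then $a-c'(\xi)^\top\lambda\in\partial(f+g)(\xi)$, $c(\xi)+b\in-\mathcal K$, and $\ip{\lambda}{c(\xi)+b}=0$. Monotonicity of $\partial(f+g)$ and convexity give
\[
\ip{a}{\xi-\widehat\xi}\ge\ip{\lambda}{c'(\xi)(\xi-\widehat\xi)}\ge\ip{\lambda}{c(\xi)-c(\widehat\xi)}\ge(\tau-\epsilon)\|\lambda\| .
\]
For $\epsilon=0$ this forces $\lambda=0$ and proves the formula for $X$.

To prove \eqref{eq:subreg}, it suffices to consider small $\epsilon$ and $\xi$ near $\bar\xi$. Then $\|\lambda\|=O(\epsilon)$, so $\xi$ is within $O(\epsilon)$ of a minimizer $\xi'$ of $f+g$. Hence $\epsilon':=\dist(c(\xi'),-\mathcal K)=O(\epsilon)$. Put $\theta:=\epsilon'/\tau\le1$. For every $\lambda'\in\mathcal K^*$,
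\[
\ip{\lambda'}{c((1-\theta)\xi'+\theta\widehat\xi)}\le(\epsilon'-\theta\tau)\|\lambda'\|=0 .
\]
The point $(1-\theta)\xi'+\theta\widehat\xi$ is therefore feasible, and $d_X(\xi,\lambda)=O(\epsilon)$. The implied constant depends only on $\tau$, $\|\widehat\xi-\bar\xi\|$, a local bound on $c'$, and the subregularity constants of $\partial(f+g)$. For the last assertion, take $f=0$ and let $g$ be the indicator function of $\Omega$; subregularity is then trivial.
\end{proof}

\subsection{Quadratic Convergence When $T$ Is Affine on $X$}

Suppose that $T$ is monotone on an open set containing $X$, as is the gradient of a convex function on $\R^n$. Then $T$ is affine on $X$, by the following standard argument. Take $q,q'\in X$ and $\theta\in[0,1]$, and put $x:=\theta q+(1-\theta)q'$ and $a:=\theta T(q)+(1-\theta)T(q')$. For $z$ near $x$, the first identity in \eqref{eq:null} gives
\[
\ip{T(z)-a}{z-x}=\theta\ip{T(z)-T(q)}{z-q}+(1-\theta)\ip{T(z)-T(q')}{z-q'}\ge0 .
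\]
Letting $z\to x$ from every direction shows that $T(x)=a$.

In this case no multiplier has to be found, and it suffices to linearize the two levels at different points. Let $T_k$ be the linearization of $T$ at $p^k$, let $G_k(x):=G(z^k)+(G'(z^k)+\omega_kI)(x-z^k)$, and iterate
\begin{equation}\label{eq:flat}
0\in(T_k+B+\omega_k^5G_k)(z^{k+1}),\qquad p^{k+1}:=\mathcal N(p^k),\qquad\omega_{k+1}:=K\omega_k^2 .
\end{equation}
Each iteration takes three Newton steps.

\begin{theorem}\label{thm:flat}
Suppose that $T$ is affine on $X$ and that standing assumptions (a) and (c) hold at a point $\bar x$ of the solution set $S^*$ of \eqref{simple}. In place of (b), suppose that $F$ is convex with locally Lipschitz Hessian, and that $F(x)-F(\bar x)\ge\kappa_q\dist(x,S^*)^2$ for some $\kappa_q>0$ and all $x\in X$ near $\bar x$. Let $K$ be sufficiently large and then $\omega_0$ sufficiently small. If $z^0\in D\cap\B_{\omega_0}(\bar x)$ and $p^0:=\mathcal N^4(z^0)$, then $\dist(z^k,S^*)\le\omega_k$ for all $k$, and $\{z^k\}$ converges $R$-quadratically to a point of $S^*$.
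\end{theorem}
\begin{proof}
Here constants may also depend on the growth condition, but not on $K$ or $\omega_0$. For large $K$, Lemma~\ref{lem:restore} gives $d_X(p^k)\le\omega_k^8$ and $\|p^k-p^\infty\|\le C\omega_k^8$. Let $T_\infty$ be the linearization of $T$ at $p^\infty$. Then $\|T_k(x)-T_\infty(x)\|\le C\omega_k^8$ on $\B_\rho(\bar x)$.

Since $T$ is affine on $X$, the map $T-T_\infty$ vanishes on $X$. For small $\omega_0$, it is $1/(2\kappa)$-Lipschitz on a ball $\B_{2r}(\bar x)$ of small constant radius. Its norm there is at most $d_X/(2\kappa)$, so \eqref{eq:subreg} yields
\begin{equation}\label{eq:modelEB}
d_X(x)\le2\kappa\dist(0,(T_\infty+B)(x))\qquad\forall\,x\in\B_{2r}(\bar x).
\end{equation}

Assume that $z^k$ is near $\bar x$ and that $s:=\Proj_{S^*}(z^k)$ satisfies $\|z^k-s\|\le\omega_k$. Let $\widehat x$ be the zero of the $\omega_k$-strongly monotone operator $G_k+N_X$. Since $\|G_k(s)-G(s)\|\le C\omega_k^2$, we have $\|\widehat x-s\|\le C\omega_k$. With $s':=\Proj_{S^*}(\widehat x)$,
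\[
\kappa_q\|\widehat x-s'\|^2\le\ip{G(\widehat x)}{\widehat x-s'}\le\ip{G(\widehat x)-G_k(\widehat x)}{\widehat x-s'}\le C\omega_k^2\|\widehat x-s'\| .
\]
Hence $\dist(\widehat x,S^*)\le C\omega_k^2$.

Let $x'$ be the zero of $T_\infty+B+\omega_k^5G_k$. By \eqref{eq:modelEB}, Lemma~\ref{lem:penalty} applies on $\B_r(\widehat x)$ with $\theta=\omega_k$ and $\sigma=\omega_k^5$, and gives $\|x'-\widehat x\|\le C\omega_k^2$. The operator in \eqref{eq:flat} is $\omega_k^6$-strongly monotone, and its value at $x'$ contains a vector of norm at most $C\omega_k^8$. Thus $\|z^{k+1}-x'\|\le C\omega_k^2$. Altogether,
\[
\dist(z^{k+1},S^*)\le C\omega_k^2\le\omega_{k+1},\qquad\|z^{k+1}-z^k\|\le C\omega_k .
\]
If $K\omega_0\le1/2$, the steps from index $k$ onward have total length at most $C\omega_k$. This keeps the iterates near $\bar x$, closes the induction, and gives the rate.
\end{proof}

Under standing assumption (b), the starting point $z^0$ is supplied by Lemma~\ref{lem:init}.

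\section{Lower Bounds}\label{sec5}

Both constructions below use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}: the instance is built while the method runs, consistently with all earlier answers.

\subsection{Optimality of the Rate}

Write $\xi=(u,s,t)\in\R^3$ and consider the problem
\begin{equation}\label{eq:hard}
\min\{F_0(\xi):\xi\in\Omega,\ c(\xi):=u^2-s\le0\},\qquad F_0(\xi):=c_0\bigl(e^t+e^{u^2-s}\bigr),
\end{equation}
where $\Omega\subset[-4,4]^3$ is closed and convex. The Hessian of $F_0$ is positive definite, and we fix $c_0$ so that $\nabla^2F_0\succeq I$ on this cube. The data \eqref{eq:kkt} become
\[
T(u,s,t,\lambda)=(2u\lambda,\,-\lambda,\,0,\,s-u^2),\qquad B=N_\Omega\times N_{[0,\infty)} .
\]
We take $\widehat\xi:=(0,1,3)$ and $x^0:=(\widehat\xi,0)$. Only $\Omega$ is unknown to the method.

\begin{theorem}\label{thm:lower}
There are absolute constants $\Gamma$ and $C$ with the following property. For every proximal Newton method there is a set $\Omega$ such that the above instance satisfies the hypotheses of Theorem~\ref{thm:upper}, has size at most $\Gamma$, and
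\[
\|x^k-\bar x\|\ge\exp(-Ck^2)\qquad\forall\,k\ge1 .
\]
\end{theorem}
\begin{proof}
\emph{Reduction to queries on $\Omega$.} Call a pair $(M,q)$, with $M\in\R^{3\times3}$ positive definite, a \emph{query}. Its \emph{response} for $\Omega$ is the point $\xi$ with $-(M\xi+q)\in N_\Omega(\xi)$. A response remains the response for every smaller closed convex set that contains it.

Let $(\xi,\lambda)$ solve \eqref{eq:oracle}. If $\lambda=0$, then $\xi$ is the response to the query formed from the leading $3\times3$ block. If $\lambda>0$, the last row is an equation that determines $\lambda$ from $\xi$. Then $\xi$ is the response to the query formed from the Schur complement, which is again positive definite. So the answer to a Newton step stays valid as long as these two responses stay in the set. With the first three coordinates $\xi^k$ of the output $x^k$ we associate a third query $(I,-\xi^k)$, whose response is $\Proj_\Omega(\xi^k)$. Each step thus gives three queries.

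\medskip\noindent\emph{States.} A \emph{state} is a tuple $(a,b,r,\nu,\ell)$ with $r>0$, $|\nu-3/2|\le1/100$, and $0<\ell\le1/100$. It defines affine coordinates $\zeta=(U,S,V)$ by
\[
U:=\frac{u-a}r,\qquad S:=\frac{s-2au+a^2}{r^2},\qquad V:=\frac{t-b}{r^2},
\]
in which $c=r^2(U^2-S)$. It also defines a box and a polyhedral cone,
\[
Z:=\{|U|,|S|,|V|\le1\},\qquad H:=\{V\ge\phi(U,S):=\nu S+\ell(|U|+|S|)\}.
\]
Put $\delta:=\ell^9$. The twelve \emph{successors} of the state are
\[
(a',b',r',\nu',\ell'):=(a+r\alpha,\ b+r^2\beta,\ \delta r,\ \nu\pm\ell/4,\ \ell/8),\qquad\alpha\in\{-\ell^3,0,\ell^3\},\quad\beta\in\{\ell^2,2\ell^2\}.
\]
We start from $(0,0,1,3/2,1/100)$. Along any chain of successors the condition on $\nu$ persists, $|a|\le1$, and $b\ge0$.

In the coordinates of the parent, the cone $H'$ of a successor has vertex $\zeta_{\alpha\beta}:=(\alpha,\alpha^2,\beta)$ and is the epigraph of
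\[
\widetilde\phi(U,S):=\beta+\nu'\widetilde S+\ell'\bigl(\delta|U-\alpha|+|\widetilde S|\bigr),\qquad\widetilde S:=S-2\alpha U+\alpha^2 .
\]
Its box $Z'=\{|U-\alpha|\le\delta,\ |\widetilde S|\le\delta^2,\ |V-\beta|\le\delta^2\}$ lies within distance $2\delta$ of $\zeta_{\alpha\beta}$. We claim that
\begin{equation}\label{eq:nest}
Z'\subset\{|U|,|S|,|V|\le\tfrac12\}\cap\operatorname{int}H,\qquad H\setminus H'\subset Z .
\end{equation}
The first inclusion holds because $\phi\le2\ell^4<\ell^2-\delta^2\le V$ on $Z'$. For the second, the bounds $|\widetilde S-S|\le2\ell^3|U|+\ell^6$ and $|\nu'-\nu|+\ell'=3\ell/8$ give
\[
\widetilde\phi(U,S)\le3\ell^2+\nu S+\tfrac\ell2(|U|+|S|).
\]
So $\phi\le V<\widetilde\phi$ implies $|U|+|S|\le6\ell$, and then $|V|\le1$.

\medskip\noindent\emph{Answering one query.} Let $\Omega_{-1}:=[-4,4]^3$ and $\Omega_j:=\Omega_{j-1}\cap H_j$, where the index $j$ refers to the state after $j$ queries. By \eqref{eq:nest} and induction,
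\begin{equation}\label{eq:nest2}
Z_{j+1}\subset Z_j\cap\operatorname{int}\Omega_j,\qquad\Omega_j\setminus Z_j\subset\Omega_{j+1}\setminus Z_{j+1}.
\end{equation}
We show that, for every query, some successor of state $j$ has the property that the response for $\Omega_j\cap H'$ lies outside $Z'$. We choose that successor as state $j+1$. By \eqref{eq:nest2}, the response then belongs to all later sets.

In the coordinates $\zeta$ of state $j$, the query is still given by an affine map $\zeta\mapsto M\zeta+q$ with $M\ne0$. Since normal cones are invariant under positive scaling, we may assume that $\|M\|=1$. Suppose that all twelve responses lie in their boxes $Z'$. By \eqref{eq:nest2}, the normal cone to $\Omega_j\cap H'$ at such a point is the normal cone to $H'$. From the formula for $\widetilde\phi$, its elements have the form
\[
\theta\,(g_U,g_S,-1),\qquad\theta\ge0,\quad|g_S-\nu'|\le\ell/8,\quad\|(g_U,g_S,-1)\|\le2 .
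\]
Fix $(\alpha,\beta)$. Let $\zeta^\pm$ be the responses for $\nu'=\nu\pm\ell/4$, and let $n^\pm:=-(M\zeta^\pm+q)$ be the associated normals, with factors $\theta^\pm$. Both responses are within $2\delta$ of $\zeta_{\alpha\beta}$, so $\|n^+-n^-\|\le4\delta$. The linear functional $\pi(n):=n_S+\nu n_V$ has norm at most $2$, and it satisfies $\pi(n^+)\ge\theta^+\ell/8$ and $\pi(n^-)\le0$. Hence $\theta^+\le64\delta/\ell$, and
\[
\|M\zeta_{\alpha\beta}+q\|\le\|n^+\|+2\delta\le130\,\ell^8\qquad\text{for all six pairs }(\alpha,\beta).
\]
Among these six vertices, the difference in $\beta$ is $(0,0,\ell^2)$, the central difference in $\alpha$ is $(2\ell^3,0,0)$, and the second difference in $\alpha$ is $(0,2\ell^6,0)$. The last of these is where the curvature of the constraint enters. Every column of $M$ therefore has norm at most $260\,\ell^2\le0.026$, which contradicts $\|M\|=1$.

\medskip\noindent\emph{The final instance.} Let $\Omega:=\bigcap_j\Omega_j$. All answers given are valid for $\Omega$. This set contains $\Omega_0\setminus Z_0$, and hence the ball $\B_{1/4}(\widehat\xi)$, on which $c<0$. The proof of Corollary~\ref{cor:side} shows that the hypotheses of Theorem~\ref{thm:upper} hold with an absolute size bound.

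The parameters $a_j,b_j,\nu_j$ converge to limits $a$, $b\ge0$, and $\nu\ge1$, and the boxes $Z_j$ shrink to $\bar\xi:=(a,a^2,b)$. This point lies in $\Omega$ by \eqref{eq:nest2}, and $c(\bar\xi)=0$. Every $\xi\in\Omega$ satisfies $t-b_j\ge\nu_j(s-2a_ju+a_j^2)$. In the limit,
\[
t-b\ge\nu(s-2au+a^2)\ge-\nu c(\xi).
\]
For feasible $\xi$, convexity of the exponential now gives
\[
F_0(\xi)-F_0(\bar\xi)\ge c_0\bigl(e^b(t-b)+c(\xi)\bigr)\ge c_0(\nu e^b-1)(-c(\xi))\ge0 .
\]
Thus $\bar\xi$ solves \eqref{eq:hard}.

Finally, $\Proj_\Omega(\xi^k)\notin Z_{3k}$, whereas $\bar\xi\in Z_{3k+1}$. By \eqref{eq:nest}, these two points are at least $1/2$ apart in the coordinates of state $3k$. The coordinate map has Lipschitz modulus at most $4/r_{3k}^2$, so
\[
\|x^k-\bar x\|\ge\|\Proj_\Omega(\xi^k)-\bar\xi\|\ge r_{3k}^2/8 .
\]
Since $r_j=\prod_{i<j}(8^{-i}/100)^9\ge\exp(-Cj^2)$, the theorem follows.
\end{proof}

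The theorem treats $B$ as a black box. It does not exclude faster methods for structured operators $B$, such as the polyhedral ones in \cite{Wright,Hager}.

\subsection{The Case of a Lipschitz Jacobian}

Without Assumption~\ref{asup:smooth}, superlinear convergence is lost even for the projection of a point onto the solution set of a monotone mixed complementarity problem.

\begin{theorem}\label{thm:rough}
Let $x=(u,s,\lambda)\in\R^3$, $B:=N_{\R^2\times[0,\infty)}$, $F(x):=\frac12\|x-(0,-1,0)\|^2$, and $x^0:=(0,1,0)$. There are absolute constants $\Gamma$ and $C$ with the following property. For every proximal Newton method there is a map $T$ such that the instance satisfies the standing assumptions, has size at most $\Gamma$, and $\|x^k-\bar x\|\ge\exp(-Ck)$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. Let $\tau$ be a small absolute constant, and put $r_j:=(\tau/2)^j$, $a_0:=0$, and $I_j:=(a_j-r_j,a_j+r_j)$. We will choose $a_{j+1}=a_j\pm\tau r_j$. The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. Starting from $\phi_0(u):=u^2$, define
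\begin{gather*}
\Psi_j(u):=u+(1+\phi_j(u))\phi_j'(u),\qquad\theta_j:=-\frac{\Psi_j(a_{j+1})}{1+\phi_j(a_{j+1})},\\
b_j(u):=\theta_j(u-a_{j+1})\,\chi\Bigl(\frac{u-a_j}{r_j}\Bigr),\qquad\phi_{j+1}:=\phi_j+b_j .
\end{gather*}
Then $\Psi_j(a_j)=0$ for all $j$. As long as $\|\phi_j-\phi_0\|_{C^2}\le1/2$, the derivative $\Psi_j'$ is bounded on $[-1,1]$ by an absolute constant. Hence $|\theta_j|\le C\tau r_j$ and
\begin{equation}\label{eq:bump}
|b_j^{(i)}|\le C\tau r_j^{2-i},\qquad0\le i\le3,
\end{equation}
with $C$ independent of $\tau$. The functions $b_j''$ are supported in the disjoint sets $\{r_j/2\le|u-a_j|\le r_j\}$. For small $\tau$, the bound on $\phi_j-\phi_0$ therefore holds for all $j$ by induction. The $\phi_j$ converge, together with their first derivatives, uniformly to a convex function $\phi\ge-1/2$. Set
\[
\mathcal L(u,s,\lambda):=\lambda(u^2-s)-\lambda^2+\sum_{j\ge0}\lambda\chi(\lambda/r_j)\,b_j(u),\qquad T:=(\mathcal L_u,\mathcal L_s,-\mathcal L_\lambda).
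\]

We check the standing assumptions. By \eqref{eq:bump}, the $j$th term of the series has derivatives of size $O(\tau r_j)$ up to order two, and third derivatives of size $O(\tau)$. Each third derivative involves two differentiations in $u$ or two in $\lambda$. In either case the terms have disjoint supports, since $(\lambda\chi(\lambda/r_j))''$ is supported in $\{r_j/2\le|\lambda|\le r_j\}$. The series thus converges in $C^2$ and its partial sums have uniformly bounded third derivatives, so $T'$ is Lipschitz. The symmetric part of $T'$ is $\operatorname{diag}(\mathcal L_{uu},0,-\mathcal L_{\lambda\lambda})$. On $D$ we have $\mathcal L_{uu}\ge\lambda\ge0$ and $-\mathcal L_{\lambda\lambda}\ge1$ for small $\tau$.

Since $T_2=-\lambda$ and $T(u,s,0)=(0,0,s-\phi(u))$, we have $X=\{(u,s,0):s\ge\phi(u)\}$. If $v\in A(x)$, then $\lambda=-v_2$ and $T_3(x)\ge v_3$. On bounded sets this gives $\lambda\le\|v\|$ and $s-\phi(u)\ge-C\|v\|$, which proves \eqref{eq:subreg}. Let $a:=\lim a_j$. Then $a+(1+\phi(a))\phi'(a)=0$ and $1+\phi(a)>0$, so $\bar x=(a,\phi(a),0)$. All quantities in the definition of size are bounded by absolute constants.

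It remains to choose the signs. List the evaluation points and the outputs of the method in order, two for each step. When the $(j+1)$st of these points is presented, choose $a_{j+1}$ so that the first coordinate of the point lies outside $I_{j+1}$. All later terms of $\mathcal L$ vanish near that point, so $T$ and $T'$ are already determined there. Since $|a-a_j|\le r_j/2$, we obtain $\|x^k-\bar x\|\ge r_{2k}/2$.
\end{proof}

This bound is also tight, by a combination of Tseng's step \cite{Tseng} with ellipsoid cuts.

\begin{proposition}\label{prop:linear}
Under the standing assumptions alone, accuracy $\epsilon$ can be reached in $O(\log(1/\epsilon))$ Newton steps.
\end{proposition}
\begin{proof}
Let $\epsilon$ be small, and put $\sigma:=\epsilon^2$, $T_\sigma:=T+\sigma G$, and $\gamma:=1/(4\Gamma)$. By Lemma~\ref{lem:init}, which does not use Assumption~\ref{asup:smooth}, we can find a ball of radius $\rho/4$ whose center is within $\rho/8$ of $\bar x$. Run the ellipsoid method from this ball, cutting off centers outside it as in Algorithm~\ref{alg:inner}. For a center $z$ in the ball, set
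\[
x:=J_{\gamma B}(z-\gamma T_\sigma(z)),\qquad v:=z-x-\gamma(T_\sigma(z)-T_\sigma(x))\in\gamma(A+\sigma G)(x).
\]
The map $\gamma T_\sigma$ is $\frac12$-Lipschitz on $\B_\rho(\bar x)$. Hence $\|x-x_\sigma\|\le\frac32\|z-x_\sigma\|$, so $x\in\B_\rho(\bar x)$, and $\ip{v}{z-x}\ge\frac29\|v\|^2$. Strong monotonicity then gives
\[
\ip{v}{z-x_\sigma}\ge\tfrac29\|v\|^2+\gamma\sigma\|x-x_\sigma\|^2 .
\]
If $\|v\|\le\epsilon^4$, then $\|x-\bar x\|\le C\epsilon$ by \eqref{eq:bias}. Otherwise the cut with normal $v$ retains $\B_{\epsilon^4/5}(x_\sigma)$. By \eqref{eq:cuts}, the second case occurs $O(\log(1/\epsilon))$ times.
\end{proof}

\end{document}
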